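\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\EI}{\models_{\mathrm{EI}}}
\newcommand{\fd}{\rightarrow}

\title{Approximate Implication from FDs and MVDs:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional dependencies (FDs) and multivalued dependencies (MVDs) often hold
only up to an error, which can be measured by entropy. Suppose that a set of
FDs and MVDs on $n\geq 2$ variables implies a conditional independence on all
uniform 2-tuple distributions. The main theorem of Kenig and Suciu states
that, in every polymatroid, the error of the consequent is at most $n^2/4$
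times the total error of the antecedents, and that the factor is $1$ if the
consequent is an FD. We prove the first part, with the smaller factor $n-1$,
from one inequality and one induction. The same argument gives Kenig's later
bound, and the factor $1$ for an FD with one variable on its right-hand side.
For general FDs we show that the second part is false: it fails on four
variables, and the factor must be at least $(n-1)/\lceil\log_2 n\rceil$. No
constant factor is possible even when all constraints are MVDs.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
& \multicolumn{3}{c}{Upper bounds} & Lower bound\\
\cmidrule(lr){2-4}\cmidrule(l){5-5}
Consequent & \cite{KS22} & \cite{Ken25} & Thm.~\ref{thm:main}
& Thm.~\ref{thm:lower}\\
\midrule
$(X;Y|Z)$ & $n^2/4$ & $\min(|X|,|Y|)$
& $\min(|X{\setminus}Z|,|Y{\setminus}Z|,n-1)$
& $\frac{n-1}{\lceil\log_2 n\rceil}$\\[4pt]
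$Z\fd X$ & $1$ (false) & $|X|$ & $\min(|X{\setminus}Z|,n-1)$
& $\frac{n-1}{\lceil\log_2 n\rceil}$\\
\bottomrule
\end{tabular}
\caption{Relaxation factors over polymatroids on $n\geq2$ variables, when the
antecedents are FDs and MVDs. The lower bounds refer to the worst implication
of each kind.}
\label{tab:results}
\end{table}

Dependencies that are mined from a database are seldom satisfied perfectly.
Their logical theory, on the other hand, concerns dependencies that hold
without error. For functional dependencies (FDs) and multivalued dependencies
(MVDs), that theory provides a complete set of axioms~\cite{BFH77} and a
polynomial-time implication test~\cite{Bee80}. To apply these tools to mined
dependencies, one has to know how much error a derivation can accumulate.

\paragraph{The Relaxation Problem.}
Kenig and Suciu~\cite{KS22} made this question precise. They measure the error
$h(\sigma)$ of a constraint $\sigma$ by a conditional entropy or a conditional
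mutual information. They then ask whether a valid implication
$\Sigma\Rightarrow\tau$ yields an inequality
$h(\tau)\leq\lambda\sum_{\sigma\in\Sigma}h(\sigma)$. Their main
theorem~\cite[Theorem~4.1]{KS22} assumes that $\Sigma$ consists of FDs and
MVDs on $n$ variables, that $\tau$ is any conditional independence, and that
the implication holds on all uniform 2-tuple distributions. It makes two
assertions about all polymatroids $h$:
\begin{itemize}
\item[(a)] one can take $\lambda=n^2/4$;
\item[(b)] if $\tau$ is an FD $Z\fd X$, one can take $\lambda=1$.
\end{itemize}
Part~(a) tacitly requires $n\geq2$, as $\Sigma=\{\tau\}$ shows.
Kenig~\cite[Theorem~7.1]{Ken25} later obtained $\lambda=\min(|X|,|Y|)$ for the
consequent $(X;Y|Z)$. This is at most $n/2$ when $X$ and $Y$ are disjoint.

\paragraph{Results.}
Table~\ref{tab:results} lists the bounds. In Section~\ref{sec:upper} we give a
short proof of~(a) for all $n\geq2$, with $\lambda=n-1$, and of Kenig's bound
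at the same time. In particular, (b) holds when $|X\setminus Z|\leq1$. The
sets that occur in a constraint may overlap arbitrarily.

We do not prove~(b) for general $X$, because it is false. In
Section~\ref{sec:lower} we give a counterexample with four variables and eight
tuples, and we locate the faulty step in~\cite{KS22}. The example extends to
show that the factor $n-1$ is within a factor $\lceil\log_2n\rceil$ of the
best possible, even for FD consequents. A variant that uses only MVDs gives a
negative answer to the question, left open in~\cite{KS22}, of whether the
factor $1$ suffices for consequents other than FDs.

\paragraph{Comparison with Earlier Proofs.}
Both earlier proofs replace every FD by two saturated constraints, and then
work in two stages: first a special kind of consequent, then the general one.
Kenig and Suciu cut $\tau$ into terms with a single variable on each side, and
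count these terms. Each term is bounded by an induction that splits an
antecedent, changes the consequent, and has to show that the new antecedents
imply the new consequent. Kenig's proof, the closest earlier work, goes
through consequents with a single variable on one
side~\cite[Lemma~7.2]{Ken25}.

Our proof has one stage. Neither the sides of the consequent nor the
antecedents are cut up, and no auxiliary implication is needed. If
$\sigma=(A;B|C)$ is an MVD and $C\subseteq U$, then
$f(U)=I_h(X;Y|U)$ satisfies
\[
f(U)\leq f(U\cup A)+f(U\cup B)+h(\sigma).
\]
A variable outside $U$ remains outside at most one of the two larger sets, and
this is why the recursion loses only a linear factor.

The ingredients have precedents. From~\cite{KS22} we take the induction on the
conditioning set, and the use of a 2-tuple distribution to select the next
antecedent. Following both sides of an MVD is the refinement step of Beeri's
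dependency-basis algorithm~\cite{Bee80}. The displayed inequality comes from a
known case of Ingleton's inequality~\cite{Ing71,GCG08}. We prove it from the
definitions, so none of our proofs depends on a cited result.

\section{Notation and Preliminaries}

We follow the notation of~\cite{KS22}. Throughout, $\Omega$ is a set of $n$
variables. Upper-case letters such as $A$, $U$, $X$ denote subsets of
$\Omega$, and juxtaposition denotes union. We identify a variable $v$ with the
set $\{v\}$.

\subsection{Constraints and Conditional Independence}

A \emph{conditional independence} (CI) is a triple $\sigma=(A;B|C)$ of subsets
of $\Omega$, not necessarily disjoint. We call $A$ and $B$ its \emph{sides}
and $C$ its \emph{conditioning set}. The CI is \emph{saturated} if
$ABC=\Omega$. It is a \emph{conditional} if $A=B$, and is then written
$C\fd A$. Under the uniform distribution on the tuples of a relation,
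saturated CIs express MVDs and conditionals express FDs~\cite{Lee87}. We use
the two vocabularies interchangeably.

\subsection{Background on Polymatroids}

\paragraph{Polymatroids.}
A \emph{polymatroid} is a function $h:2^\Omega\to\mathbb{R}$ such that
$h(\emptyset)=0$, $h(A)\leq h(AB)$, and $h(AB)+h(A\cap B)\leq h(A)+h(B)$ for
all $A,B$. The set of polymatroids is $\Gamma_n$. It includes the
\emph{entropic} functions, for which $h(W)$ is the joint entropy, in bits, of
the variables in $W$ under some finite distribution. Put
\[
I_h(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C).
\]
This quantity is nonnegative for $h\in\Gamma_n$, and it is $0$ when
$A\subseteq C$ or $B\subseteq C$. The \emph{error} of $\sigma=(A;B|C)$ is
$h(\sigma)=I_h(A;B|C)$. The error of a set $\Sigma$ of CIs is
$h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$. A conditional $C\fd A$ has the
same error as the saturated CI $(A;\Omega|C)$:
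\begin{equation}\label{eq:fd}
I_h(A;A|C)=h(AC)-h(C)=I_h(A;\Omega|C).
\end{equation}

\paragraph{Step Functions.}
For $U\subsetneq\Omega$, the \emph{step function} $h_U$ takes the value $0$ on
subsets of $U$ and $1$ on all other sets. It is the entropy of two equally
likely tuples that agree exactly on $U$. The set of step functions is $\Sn$.
We say that $U$ \emph{violates} $\sigma=(A;B|C)$ if
\[
C\subseteq U,\qquad A\not\subseteq U,\qquad B\not\subseteq U.
\]
Substituting $h_U$ in the definition of $I_h$ gives $h_U(\sigma)=1$ if $U$
violates $\sigma$, and $h_U(\sigma)=0$ otherwise.

\section{Exact Implication and Relaxation}

\begin{defi}[\cite{KS22}]
Let $\Sigma$ be a set of CIs, $\tau$ a CI, and $K\subseteq\Gamma_n$. We write
$K\EI\Sigma\Rightarrow\tau$ if every $h\in K$ with $h(\Sigma)=0$ has
$h(\tau)=0$. This exact implication has a \emph{$\lambda$-relaxation} in $K$
if $h(\tau)\leq\lambda\,h(\Sigma)$ for all $h\in K$.
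\end{defi}

For step functions the definition is combinatorial:
$\Sn\EI\Sigma\Rightarrow\tau$ says exactly that
\begin{equation}\label{eq:hyp}
\text{every set that violates $\tau$ violates some $\sigma\in\Sigma$.}
\end{equation}

\section{Relaxation for FDs and MVDs: A Linear Factor}\label{sec:upper}

This section proves the upper bounds in Table~\ref{tab:results}.

\begin{thm}\label{thm:main}
Let $\Sigma$ be a set of saturated CIs and conditionals, let $\tau=(X;Y|Z)$ be
any CI, and suppose that $\Sn\EI\Sigma\Rightarrow\tau$. Then the following
hold for every $h\in\Gamma_n$.
\begin{enumerate}
\item If $n\geq2$, then
$h(\tau)\leq(n-1)\,h(\Sigma)\leq\frac{n^2}{4}\,h(\Sigma)$.
\item $h(\tau)\leq\min(|X\setminus Z|,|Y\setminus Z|)\cdot h(\Sigma)$. In
particular, $h(\tau)\leq h(\Sigma)$ if $\tau$ is a conditional $Z\fd X$ with
$|X\setminus Z|\leq1$.
\end{enumerate}
\end{thm}

Taking $h(\Sigma)=0$ recovers the 2-tuple property of~\cite{KS22}.

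\begin{cor}\label{cor:two}
If $\Sigma$ is a set of saturated CIs and conditionals and $\tau$ is any CI,
then $\Sn\EI\Sigma\Rightarrow\tau$ if and only if
$\Gamma_n\EI\Sigma\Rightarrow\tau$.
\end{cor}

For FDs and MVDs in relations, this property goes back to Sagiv et
al.~\cite{SDPF81}. For exact implication from saturated CIs, see also Geiger
and Pearl~\cite{GP93} and Gyssens et al.~\cite{GNG14}.

Our only tool is the following inequality.

\begin{lem}\label{lem:split}
Let $h\in\Gamma_n$, let $\sigma=(A;B|C)$ be saturated, and let
$C\subseteq U\subseteq\Omega$. Then, for all $X,Y\subseteq\Omega$,
\[
I_h(X;Y|U)\leq I_h(X;Y|UA)+I_h(X;Y|UB)+h(\sigma).
\]
\end{lem}

For $U=\emptyset$ this is Ingleton's inequality~\cite{Ing71} for $X,Y,A,B$.
That inequality fails for polymatroids in general. Guill\'e, Chan and
Grant~\cite[Theorem~1]{GCG08} showed that it holds whenever one of the four
sets lies in the union of the other three, which saturation guarantees here.
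The monotonicity of $g$ in the next proof is the usual weak union rule.

\subsection{Proof of Lemma~\ref{lem:split}}

For $V\supseteq C$ put $g(V)=I_h(A;B|V)\geq0$. Since $ABV=\Omega$,
\begin{equation}\label{eq:g}
g(V)=h(VA)+h(VB)-h(V)-h(\Omega).
\end{equation}
Enlarging $V$ cannot increase $g$. Indeed, a variable $v\notin V$ lies in $A$
or in $B$, say in $A$, and then \eqref{eq:g} gives
$g(V)-g(Vv)=I_h(v;B|V)\geq0$.

Now add the instances $V=U$ and $V=UXY$ of~\eqref{eq:g}, and subtract the
instances $V=UX$ and $V=UY$. The terms $h(\Omega)$ cancel, and we get
\begin{align*}
&I_h(X;Y|U)-I_h(X;Y|UA)-I_h(X;Y|UB)\\
&\qquad=g(U)-g(UX)-\bigl(g(UY)-g(UXY)\bigr).
\end{align*}
Both quantities subtracted from $g(U)$ are nonnegative, so the right-hand side
is at most $g(U)\leq g(C)=h(\sigma)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $h\in\Gamma_n$. Give each antecedent $\rho=(P;Q|R)\in\Sigma$ the weight
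\[
w_\rho(U)=\min\bigl\{\,|S\setminus UR| : S\in\{X,Y,P,Q\}\,\bigr\},
\]
and put
\[
f(U)=I_h(X;Y|U),\qquad F(U)=\sum_{\rho\in\Sigma}w_\rho(U)\,h(\rho).
\]
We show that $f(U)\leq F(U)$ for all $U\supseteq Z$, by induction on
$|\Omega\setminus U|$.

\paragraph{Base case: $X\subseteq U$ or $Y\subseteq U$.}
Then $f(U)=0\leq F(U)$. This case includes $U=\Omega$.

\paragraph{Step.}
Otherwise $U$ violates $\tau$, so by~\eqref{eq:hyp} it violates some
$\sigma=(A;B|C)\in\Sigma$. We may take $\sigma$ to be saturated: if it is a
conditional, read $B$ as $\Omega$, which changes neither $w_\sigma$ nor,
by~\eqref{eq:fd}, $h(\sigma)$. Thus $C\subseteq U$, the sets $UA$ and $UB$ are
strictly larger than $U$, and their union is $\Omega$.

For every $\rho=(P;Q|R)\in\Sigma$ we have
\[
w_\rho(UA)+w_\rho(UB)\leq w_\rho(U).
\]
Indeed, if $S$ attains the minimum on the right, then $S\setminus UAR$ and
$S\setminus UBR$ are disjoint subsets of $S\setminus UR$. For $\rho=\sigma$
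the left-hand side is $0$, while the right-hand side is at least $1$ because
$U$ violates both $\tau$ and $\sigma$. By Lemma~\ref{lem:split}, the induction
hypothesis, and these inequalities between weights, in that order,
\[
f(U)\leq f(UA)+f(UB)+h(\sigma)\leq F(UA)+F(UB)+h(\sigma)\leq F(U).
\]

\paragraph{Conclusion.}
At $U=Z$ we obtain
\begin{equation}\label{eq:weighted}
h(\tau)\leq\sum_{\rho\in\Sigma}w_\rho(Z)\,h(\rho).
\end{equation}
Every weight is at most $\min(|X\setminus Z|,|Y\setminus Z|)$, which proves
Item~2. A weight $w_\rho(Z)$ can equal $n$ only if
$\rho=\tau=(\Omega;\Omega|\emptyset)$, and then $h(\tau)\leq h(\Sigma)$
because $\tau\in\Sigma$. In every other case all weights are at most $n-1$.
Since $1\leq n-1\leq n^2/4$ for $n\geq2$, this proves Item~1.\qed

\section{Relaxation for FDs and MVDs: No Constant Factor}\label{sec:lower}

We now turn to part~(b) of the theorem of Kenig and Suciu. Item~1 below
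refutes it for every $n\geq4$. Item~2 shows that the growth of the factor does
not depend on FDs or on overlapping sides.

\begin{thm}\label{thm:lower}
Let $m\geq2$. In each of the following two settings there are $\Sigma$ and
$\tau$ with $\Gamma_n\EI\Sigma\Rightarrow\tau$, and an entropic function $h$
with
\[
h(\tau)=m-1\qquad\text{and}\qquad h(\Sigma)=\lceil\log_2m\rceil.
\]
\begin{enumerate}
\item $n=m$, the antecedents are saturated CIs and conditionals, and $\tau$ is
a conditional.
\item $n=2m$, and $\tau$ and all antecedents are saturated CIs whose three
sets are pairwise disjoint.
\end{enumerate}
\end{thm}

The construction combines two standard objects. One is the parity
distribution, whose three-variable version appears in~\cite{KS22}. The other
is the family of bipartitions given by binary digits, which separates every
pair of points. The case $m=4$ can be checked by hand.

\begin{exa}\label{ex:four}
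Let $\Omega=\{a,b,c,d\}$, let $\tau$ be the FD $\emptyset\fd abcd$, and let
\[
\Sigma=\{\,(ab;cd|\emptyset),\ (ac;bd|\emptyset),\
bcd\fd a,\ acd\fd b,\ abd\fd c,\ abc\fd d\,\}.
\]
A set that omits exactly one variable violates one of the FDs. A set that
omits at least two violates one of the MVDs, since any two variables lie on
opposite sides of one of them. Hence
$\mathcal{S}_4\EI\Sigma\Rightarrow\tau$.

Now take the uniform distribution on the eight binary tuples with $a+b+c+d$
even. Its entropy is $h(W)=\min(|W|,3)$. Each FD in $\Sigma$ has error $0$,
and each MVD has error $2+2-3=1$. So $h(\Sigma)=2$, whereas $h(\tau)=3$.
\end{exa}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $V=\{v_0,\dots,v_{m-1}\}$ and $k=\lceil\log_2m\rceil$. For $0\leq j<k$,
let $B_j$ consist of the $v_i$ for which the binary digit of $i$ of value
$2^j$ is $1$, and let $A_j=V\setminus B_j$. Both sets are nonempty, since
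$v_0\in A_j$ and $v_{2^j}\in B_j$. Any two distinct variables of $V$ are
separated by one of these $k$ bipartitions.

Give $V$ the uniform distribution on the binary tuples of even sum. Any $m-1$
of the variables are independent fair bits and determine the remaining one, so
$h(W)=\min(|W|,m-1)$ for $W\subseteq V$. By Corollary~\ref{cor:two}, each
exact implication below follows once we check~\eqref{eq:hyp}.

\paragraph{Item 1.}
Let $\Omega=V$, let $\tau$ be $\emptyset\fd V$, and let
\[
\Sigma=\{(A_j;B_j|\emptyset):0\leq j<k\}\ \cup\
\{(V\setminus v)\fd v: v\in V\}.
\]
A set that omits only $v$ violates $(V\setminus v)\fd v$. A set that omits two
distinct variables violates the MVD of any bipartition that separates them.
This proves~\eqref{eq:hyp}. Each conditional in $\Sigma$ has error $0$, and
each of the $k$ MVDs has error $|A_j|+|B_j|-(m-1)=1$. Finally,
$h(\tau)=h(V)=m-1$.

\paragraph{Item 2.}
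For each $v\in V$ add a new variable $v'$ that always takes the same value as
$v$, and write $W'=\{v':v\in W\}$. Let $\Omega=VV'$,
$\tau=(V;V'|\emptyset)$, and
\[
\Sigma=\{(A_jA_j';B_jB_j'|\emptyset):0\leq j<k\}\ \cup\
\{(v;v'\,|\,\Omega\setminus vv'):v\in V\}.
\]
If $U$ violates $\tau$, then $\Omega\setminus U$ meets both $V$ and $V'$. If
it meets two different pairs $\{v,v'\}$, then $U$ violates an antecedent of
the first kind. Otherwise $\Omega\setminus U$ is exactly one pair, and $U$
violates an antecedent of the second kind. This proves~\eqref{eq:hyp}. Each
antecedent of the first kind has error $1$, as in Item~1. Each antecedent of
the second kind has error $0$, because its conditioning set determines all
variables. Finally, $h(\tau)=h(V)=m-1$.\qed

\subsection{The Gap in the Earlier Argument}

The proof of part~(b) in~\cite[Section~4]{KS22} relies on an auxiliary theorem
about consequents $\tau=(x;y|Z)$, where $x$ and $y$ are single variables,
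possibly equal. That theorem asserts that $\Sn\EI\Sigma\Rightarrow\tau$ gives
$h(\tau)\leq h(\Sigma)$ on $\Gamma_n$, provided only that every antecedent
mentions all variables of $\tau$. The induction given for it uses that the
antecedents are saturated. The proof of~(b), however, applies it to fragments
of antecedents, which need not be saturated.

Without saturation the auxiliary theorem is false. Take $\Omega=\{a,b,c\}$,
\[
\Sigma=\{(a;b|\emptyset),\ (a;c|\emptyset),\ bc\fd a\},
\qquad\tau=(a;a|\emptyset).
\]
Every antecedent mentions $a$, and every set that omits $a$ violates an
antecedent. Yet the parity distribution on $a,b,c$ has $h(\Sigma)=0$ and
$h(\tau)=1$. Part~(a) needs the auxiliary theorem only for saturated
antecedents, so this gap does not affect it.

\section{Discussion and Future Work}

\paragraph{When the Factor is 1.}
Inequality~\eqref{eq:weighted} contains a little more than
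Theorem~\ref{thm:main}, since the weight of an antecedent is also bounded by
its own sides. Under the hypotheses of that theorem, suppose that every
$(P;Q|R)\in\Sigma$ has $|P\setminus R|\leq1$ or $|Q\setminus R|\leq1$. Then
$h(\tau)\leq h(\Sigma)$, whatever the size of $\tau$. Example~\ref{ex:four}
shows that this can fail once sides of size two are allowed.

\paragraph{The Optimal Factor.}
For antecedents that are FDs and MVDs on $n\geq2$ variables, the best factor
lies between $(n-1)/\lceil\log_2n\rceil$ and $n-1$, both for arbitrary
consequents and for FD consequents. We do not know whether the upper bound can
be lowered to $O(n/\log n)$.

\end{document}
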